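# TWO EXPONENTIAL GAPS IN THE COMPLEXITY OF GENERALIZED GENERAL SET-VALUED VARIATIONAL INEQUALITIES OVER PRODUCT SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we count the evaluations needed to solve a general variational inequality with a Lipschitz operator over a product of $m$ convex bodies in $\mathbb R^d$. The mapping $g$ multiplies each factor by a positive weight, and we ask for bounds that do not depend on the weights. Under the $g$-Minty condition, $2^{\Omega(d)}$ exact evaluations may be needed, for $m=2$ and accuracy of order $d^{-3/2}$. For $g$-pseudomonotone operators with known weights, $O(dm\log^2(2m/\varepsilon))$ exact evaluations give accuracy $\varepsilon$. With any fixed positive bound on additive errors, the latter class may need $2^d-1$ evaluations, for $m=d$ and accuracy $2^{-O(d^2)}$. For $g$-monotone operators, $O(dm\log(2m/\varepsilon))$ evaluations suffice, even with unknown weights and errors up to $(\varepsilon/10m)^{2m+2}$. The lower bounds hold for randomized algorithms that know the weights.

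## 1. Introduction

General variational inequalities, in which the unknown enters the constraint through a second mapping $g$, give a common form to many equilibrium problems. Shi [1] proposes an extragradient-type method for their set-valued version. His Theorem 4.1 states that it converges in finite dimensions when the operator is $g$-pseudomonotone and $g$ is injective. Nothing quantitative is assumed there about $g$. Pseudomonotonicity is used only to compare a trial point with a solution, that is, through the Minty condition. The same paper also considers a scheme with additive errors. We ask how far such results can be improved to complexity bounds that are likewise independent of $g$.

The question already arises when the feasible set is a product and $g$ multiplies each factor by a positive weight. This is the setting of Rosen [2] and Konnov [3]. For equal weights, cutting-plane methods solve monotone problems in polynomial time [4]. Anagnostides, Farina, Sandholm and Zhang [5] proved the same for Lipschitz operators under the Minty condition alone; see [6] for a version using resolvents. With weights, the theorem of [5] gives a bound polynomial in $d$, $\log(1/\varepsilon)$ and $\log\kappa$, where $\kappa$ is the ratio of the largest weight to the smallest. Small weights are identified in [5] as an obstacle, which is overcome there for harmonic games and for two-player concave games.

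In this paper, we show that the three usual hypotheses are exponentially far apart once the bound must be independent of $\kappa$. Under the $g$-Minty condition the factor $\log\kappa$ cannot be removed from a polynomial bound (Theorem 3.1). Under $g$-pseudomonotonicity it can be removed if the weights are known and the values are exact (Theorem 4.1), but not if the values carry additive errors (Theorem 3.2). Under $g$-monotonicity it can be removed even with unknown weights and small errors (Theorem 4.2). These upper bounds concern compact product sets. Without constraints, even $g$-monotone problems with a solution of bounded norm may need nearly a full grid search (Theorem 3.3). We know of no earlier weight-independent polynomial bound for either the monotone or the pseudomonotone class. We count evaluations, not arithmetic operations, and the weights in our examples are extremely unbalanced.

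Several ingredients come from earlier work. Theorem 3.1 uses Babichenko's randomized form [8] of the fixed-point lower bound of [7]. Its construction is related to the observation in [5] that a dummy third player defeats the two-player theorem. Hiding a zero in nested intervals is classical, see [9, 10]. Splitting and compressing weights at large gaps is in the spirit of [11, 12]. Treating the weights as further unknowns follows the treatment of harmonic games in [5].

## 2. Preliminaries

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm, and let $B(p,r)$ be the closed ball. Given set-valued mappings $T,V$ and a mapping $N(\cdot,\cdot)$, put $Au=N(Tu,Vu)$. Problem (2.2) of [1] asks for $u$ with $g(u)\in K$ and $w\in Au$ such that
$$\langle w,g(v)-g(u)\rangle\ge0\quad\text{for all } g(v)\in K.\tag{2.1}$$

We split vectors of $\mathbb R^d$ into $m$ blocks and take
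$$g(u)=(\eta_1u_1,\dots,\eta_mu_m),\qquad \eta_i>0.$$
Except in Theorem 3.3, $K=g(Q)$, where $Q=Q_1\times\dots\times Q_m$ and each $Q_i$ is compact and convex with nonempty interior. Put
$$\operatorname{gap}_i(u,w)=\max_{v_i\in Q_i}\langle w_i,u_i-v_i\rangle,\qquad \operatorname{gap}(u,w)=\sum_i\operatorname{gap}_i(u,w).$$
Then (2.1) holds if and only if $\operatorname{gap}(u,w)=0$. We call $u\in Q$ an *$\varepsilon$-solution* if $\operatorname{gap}(u,w)\le\varepsilon$ for some $w\in Au$. This is the criterion of [5].

**Assumption 2.1** $0\in Q$ and $\operatorname{diam}Q\le1$. The sets $Au$, $u\in Q$, are nonempty compact subsets of $B(0,1)$, and $D(Au,Av)\le\|u-v\|$, where $D$ is the Hausdorff metric.

This is a normalization. If the diameter is $R$, the bound on the values is $G$ and the Lipschitz constant is $L$, replace $Au$ by $A(Ru)/(G+LR)$. This divides the gap by $R(G+LR)$. Under Assumption 2.1, for $u,u'\in Q$ and $\|w'\|\le1$,
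$$|\operatorname{gap}(u,w)-\operatorname{gap}(u',w')|\le\|u-u'\|+\|w-w'\|,\tag{2.2}$$
and the same holds for each $\operatorname{gap}_i$.

**Definition 2.1** With $u,v\in Q$, $w\in Au$ and $w'\in Av$ arbitrary, $A$ is said to be

(1) *$g$-monotone*, if $\langle w'-w,g(v)-g(u)\rangle\ge0$;

(2) *$g$-pseudomonotone*, if $\langle w,g(v)-g(u)\rangle\ge0$ implies $\langle w',g(v)-g(u)\rangle\ge0$;

(3) *$g$-Minty*, if there is a fixed $u^*\in Q$, called a Minty point, with $\langle w,g(u)-g(u^*)\rangle\ge0$.

We omit the prefix when $g$ is the identity. Clearly (1) implies (2), and (2) implies (3) by Lemma 2.1 below, applied to $gA$.

**Definition 2.2** An *exact evaluation* at $u$ returns an arbitrary element of $Au$. An *evaluation with error $\xi$* returns a vector within distance $\xi$ of $Au$. An algorithm has a fixed budget of evaluations, chooses them adaptively, and may perform any other computation. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

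In the lower bounds, the *queries* of an algorithm are its evaluation points followed by its output.

**Lemma 2.1** Let $F$ be pseudomonotone with nonempty values on a compact convex set $C$.

(i) If $f\in Fu$, $f'\in Fv$ and $\langle f,v-u\rangle>0$, then $\langle f',v-u\rangle>0$.

(ii) $F$ has a Minty point in $C$.

**Proof.** Part (i) is the contrapositive of the definition, with $u$ and $v$ exchanged. For (ii), consider the closed sets
$$\Gamma(y)=\{p\in C:\langle f,y-p\rangle\ge0\text{ for all }f\in Fy\}.$$
Let $p$ be a convex combination of $y_1,\dots,y_k$, and let $f_0\in Fp$. Some $i$ has $\langle f_0,y_i-p\rangle\ge0$, so $p\in\Gamma(y_i)$. By the KKM lemma [13], the sets $\Gamma(y)$ have a common point. ∎

**Lemma 2.2** Let $W_0\subset W$ be convex bodies in $\mathbb R^k$. Let $W_j$ be the intersection of $W_{j-1}$ with a closed half-space whose boundary contains the centroid of $W_{j-1}$. If $W_n$ contains a translate of $\sigma W$, where $0<\sigma<1$, then $n<3k\log(1/\sigma)$.

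**Proof.** By Grünbaum's theorem [14], each cut retains at most the fraction $1-1/e$ of the volume. Hence $\sigma^k\le(1-1/e)^n$. ∎

## 3. Lower bounds for approximation schemes

In this section, we construct three families of hard problems. All are single-valued, so the bounds also hold if an exact evaluation returns the whole set $Au$. We need the following results.

**Lemma 3.1** (Babichenko [8]) There are absolute constants $L_0,\varepsilon_0,c_0>0$ with the following property for all large $n$. Suppose that, for every $f:[-1,1]^n\to[-1,1]^n$ which is $L_0$-Lipschitz in $\|\cdot\|_\infty$, a randomized algorithm finds with probability at least $1/2$ a point with $\|f(x)-x\|_\infty\le\varepsilon_0$. Then it needs at least $2^{c_0n}$ evaluations of $f$.

**Lemma 3.2** Let $S\ge1$ be an integer and $\gamma=4^{-S}$. There is a random continuous piecewise affine function $\psi:\mathbb R\to\mathbb R$, with slopes in $[3/5,3]$ and a zero $h^*\in[-2/3,2/3]$, with the following property. The probability that one of $J$ adaptive queries to $\psi$ lies within $\gamma$ of $h^*$ is at most $2J/S$.

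**Proof.** Take independent uniform signs $\sigma_1,\dots,\sigma_S$. Put
$$c_0=0,\qquad c_s=c_{s-1}+2\sigma_s4^{-s},\qquad I_s=[c_s-4^{-s},c_s+4^{-s}].$$
The two possible intervals $I_s$ are disjoint and lie inside $I_{s-1}$. Set $\psi(c_s\pm4^{-s})=\pm4^{-s}$ for $0\le s\le S$, interpolate affinely, and let $\psi(h)=h$ outside $I_0$. The slopes are $3/5$, $1$ or $3$, and $h^*=c_S$.

The depth of $h$ is the least $s$ with $h\notin I_s$, or $S+1$ if $h\in I_S$. After each query, reveal the signs up to its depth. They determine the answer, and the remaining signs stay independent and uniform. If the largest depth so far is $s$, the next query has depth at least $s+j$ with probability at most $2^{1-j}$, for each $j\ge1$. So the largest depth has expectation at most $2J$ after $J$ queries. Markov's inequality completes the proof. ∎

With $\psi$ we associate $\chi(h)=\max\{0,1-|h-h^*|/\gamma\}$.

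**Lemma 3.3** Let $M=(M_1,\dots,M_m)$ be $\Lambda$-Lipschitz on a product of convex sets. Suppose that $M_k$ depends only on $u_1,\dots,u_k$ and is strongly monotone in $u_k$ with constant $c\in(0,\Lambda]$. Then $M$ is $g$-monotone for $\eta_k=\theta^{2k}$, where $\theta=c/(m\Lambda)$.

**Proof.** Put $b_k=\theta^k\|u_k-v_k\|$. Changing the $k$-th block separately from the earlier ones, we obtain
$$\langle Mu-Mv,g(u)-g(v)\rangle\ge c\sum_kb_k^2-\Lambda\sum_{j<k}\theta^{k-j}b_jb_k\ge(c-m\Lambda\theta)\sum_kb_k^2=0.\qquad∎$$

We first treat the Minty condition.

**Theorem 3.1** There is an absolute constant $c>0$ such that the following holds for all large $n$ and all integers $S\ge1$. Let $d=2n+1$, and let $Q$ be the centred cube of diameter one, split into blocks of dimensions $n+1$ and $n$. Let $\eta_1=1$ and $\eta_2=16^{-S}/(8n^2)$. Every randomized algorithm that finds a $cd^{-3/2}$-solution for all $g$-Minty operators satisfying Assumption 2.1 needs at least
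$$\min\{2^{cn},S/24\}-1$$
exact evaluations.

**Proof.** We work on $[-1,1]^d$ and normalize at the end. Write $u=(h,a,x)$, where $h\in\mathbb R$ and $a,x\in\mathbb R^n$. The blocks are $(h,a)$ and $x$. Let $f$ be as in Lemma 3.1 and $\psi$ as in Lemma 3.2. Choose $a^*\in\{-1,1\}^n$ uniformly and independently of $\psi$. Put
$$\mu=\gamma^2/n,\qquad \varphi(a)=\min\{1,\max\{0,4\|a-a^*\|_\infty-1\}\},$$
$$Au=\big(\psi(h),\ \mu(a-\chi(h)a^*),\ x-\varphi(a)f(x)\big).$$

We claim that $u^*=(h^*,a^*,0)$ is a Minty point. Let $t=|h-h^*|$ and $s=\|a-a^*\|$. Since $1-\chi(h)\le t/\gamma$, the first block contributes to $\langle Au,g(u)-g(u^*)\rangle$ at least
$$\tfrac35t^2+\mu\big(s^2-\sqrt n\,ts/\gamma\big)\ge\tfrac35t^2+\tfrac\mu2s^2-\tfrac12t^2\ge\tfrac\mu2s^2.$$
The second block contributes a nonnegative amount if $\varphi(a)=0$. Otherwise $s>1/4$, and the second block contributes at least $-\eta_2n/4=-\mu/32$. This proves the claim.

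Suppose that an algorithm finds an $\varepsilon_0^2$-solution with $J<\min\{2^{cn},S/24\}$ queries. Given access to $f$, draw $\psi$ and run the algorithm with the simulated answers
$$(\psi(h),\ \mu a,\ x-f(x)).$$
These answers do not depend on $a^*$. They are correct unless $|h-h^*|<\gamma$ or $\|a-a^*\|_\infty<1/2$. By Lemma 3.2, the probability that some query is of one of these two kinds is at most $2J/S+J2^{-n}$. This is at most $1/6$ when $c\le1/2$ and $n$ is large.

Thus, with probability at least $1/2$, the simulated output is an $\varepsilon_0^2$-solution with $\varphi(a)=1$. Testing the second block at $f(x)$ gives $\|x-f(x)\|^2\le\varepsilon_0^2$. For $c\le c_0$ this contradicts Lemma 3.1.

Finally, the diameter, the bound and the Lipschitz constant are all $O(\sqrt d)$. Normalization therefore divides the gap by $O(d^{3/2})$. ∎

We now allow errors. In the next construction, a component of the operator can be distinguished from zero only when all later equations are nearly solved. Changing one coordinate replaces the later equations by new ones.

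**Theorem 3.2** There is an absolute constant $C$ with the following property. Let $m=d$, let $Q$ be the centred cube of diameter one, and let $\xi>0$. There are weights, depending only on $d$ and $\xi$, such that every randomized algorithm that finds a $2^{-Cd^2}$-solution for all $g$-pseudomonotone operators satisfying Assumption 2.1 needs at least $2^d-1$ evaluations with error $\xi$.

**Proof.** We again work on $[-1,1]^d$. Write $u_{<k}=(u_1,\dots,u_{k-1})$, and similarly $u_{\le k}$. Empty vectors are at distance zero. Put
$$\beta=4^{-d-2},\qquad r_1=1,\qquad r_{k+1}=\frac{\beta r_k}{16d}.$$

*Step 1. The operator.* For each $k$, give the points of $r_k\mathbb Z^{k-1}\cap[-1,1]^{k-1}$ independent values, uniform in $[-1/2,1/2]$. Let $b_k$ be their multilinear interpolant on the grid cells; $b_1$ is a random constant. The function
$$E_k(u)=u_k-b_k(u_{<k})$$
is $(d/r_k)$-Lipschitz in $\|\cdot\|_\infty$. For $0\le\tau\le1$ define
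$$\omega_\tau(t)=\max\{\tau,1-|t|/\beta\},\qquad A^\tau_k(u)=E_k(u)\prod_{j>k}\omega_\tau(E_j(u)).$$
Then $\|A^\tau u-A^0u\|\le2d^2\tau$, and $A^\tau$ has Lipschitz constant $2^{O(d^2)}$ uniformly in $\tau$. Fix $\tau>0$ with $2d^2\tau\le\xi$. The operator is $A^\tau$, and evaluations return $A^0$.

We have $A^\tau=\big(\prod_j\omega_\tau(E_j)\big)M$, where
$$M_k=E_k\Big/\prod_{j\le k}\omega_\tau(E_j).$$
The function $M_k$ depends only on $u_{\le k}$. It has slope at least one in $u_k$, because $t/\omega_\tau(t)$ does and $\omega_\tau\le1$. Its Lipschitz constant is bounded in terms of $d$ and $\tau$. By Lemma 3.3, $M$ is $g$-monotone for weights depending only on $d$ and $\tau$. Multiplication by a positive scalar function preserves $g$-pseudomonotonicity, so $A^\tau$ is $g$-pseudomonotone.

*Step 2. Approximate solutions.* Say that $u$ *reaches level $k$* if $|E_j(u)|<\beta$ for all $j>k$. Every point reaches level $d$.

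Let $\operatorname{gap}(u,A^\tau u)\le\beta/(8d)$. If $A_k^\tau(u)>0$ then $u_k>-1/2$, and if $A_k^\tau(u)<0$ then $u_k<1/2$. Hence $|A_k^\tau(u)|\le\beta/(4d)$ for all $k$. Since $(1-1/(2d))^d\ge1/2$, downward induction on $k$ gives $|E_k(u)|\le\beta/(2d)$. So $u$ reaches level $0$.

*Step 3. Fresh queries.* Suppose that there are fewer than $2^d$ queries. Process a query $u$ in the order $k=d,d-1,\dots,1$. As long as $u$ reaches level $k$, reveal the values of $b_k$ at the vertices of a cell containing $u_{<k}$. This determines the answer, since $A^0_k(u)=0$ when $u$ does not reach level $k$.

Call $u$ *fresh at level $k$* if it reaches level $k$ and no earlier query $v$ reaching level $k$ has $\|v_{<k}-u_{<k}\|_\infty\le2r_k$. In that case no vertex value of its cell has been revealed before. One of these values has interpolation weight at least $2^{1-k}$. So the conditional probability that $|E_k(u)|<2\beta$ is at most $4\beta2^{k-1}$. Summing over queries and levels, with probability at least $1-4^{d+1}\beta=3/4$,
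$$|E_k(u)|\ge2\beta\quad\text{whenever a query $u$ is fresh at a level $k$.}\tag{3.1}$$

*Step 4. Counting.* Assume (3.1). We prove the following claim by downward induction on $k$. If a query $u$ reaches level $k$, then at least $2^{d-k}$ distinct queries $v$ satisfy
$$\|v_{\le k}-u_{\le k}\|_\infty\le4r_{k+1}.$$

For $k=d$ take $v=u$. Suppose that the claim holds for $k$, and let $u$ reach level $k-1$. Let $u''$ be the earliest query that reaches level $k$ and satisfies $\|u''_{\le k}-u_{\le k}\|_\infty<16r_{k+1}$. It exists, since $u$ qualifies. Then
$$|E_k(u'')|<\beta+16r_{k+1}d/r_k=2\beta,$$
so $u''$ is not fresh at level $k$. Hence a still earlier query $u'$ reaches level $k$ and has $\|u'_{<k}-u''_{<k}\|_\infty\le2r_k$. By the choice of $u''$,
$$\|u'_{\le k}-u_{\le k}\|_\infty\ge16r_{k+1},\qquad\|u'_{<k}-u_{<k}\|_\infty\le3r_k.$$
The two families of queries given by the claim for $u$ and $u'$ are therefore disjoint. Each of their members $v$ has $\|v_{<k}-u_{<k}\|_\infty\le3r_k+4r_{k+1}\le4r_k$. This proves the claim for $k-1$.

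For $k=0$ the claim requires $2^d$ queries. So the output does not reach level $0$, and the algorithm fails with probability at least $3/4$. Normalization divides the gap by $2^{O(d^2)}$ and only decreases the errors. ∎

The last example has $K=\mathbb R^d$, where the residual used in [1] is a constant multiple of $Au$. A grid search solves such problems with $O(1/\varepsilon)^d$ evaluations.

**Theorem 3.3** Let $d\ge3$ and $0<\varepsilon\le1/4$. There is a mapping $g$ with three blocks and the following property. Suppose that a randomized algorithm finds $u$ with $\|Au\|\le\varepsilon$ for every $4$-Lipschitz $g$-monotone mapping $A:\mathbb R^d\to\mathbb R^d$ having a zero in $B(0,2)$. Then it needs more than $\frac14(4\varepsilon)^{2-d}-1$ exact evaluations.

**Proof.** Let $P$ be a maximal $4\varepsilon$-separated subset of the unit ball of $\mathbb R^{d-2}$. Then $|P|\ge(4\varepsilon)^{2-d}$. Put $S=16|P|$ and $\nu=2^{-S-1}\varepsilon$. Choose independently $\psi$ as in Lemma 3.2, a uniform $a^*\in P$, and a uniform $X\in\{1,\dots,2^S\}$. For $(h,a,x)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$ define
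$$\zeta(x)=\nu x-\min\{4\varepsilon,\max\{0,-X-x\}\},$$
$$A(h,a,x)=\big(\psi(h),\ \gamma(a-\chi(h)a^*),\ \min\{2\varepsilon,\|a-a^*\|\}+\zeta(x)\big).$$
This mapping is $4$-Lipschitz and vanishes at $(h^*,a^*,0)$. Lemma 3.3, with $c=\min\{\gamma,\nu\}$, gives weights that do not depend on the random choices.

Call a point exceptional if $|h-h^*|<\gamma$, or $\|a-a^*\|<2\varepsilon$, or $-X-4\varepsilon<x<-X$. At every other point,
$$A(h,a,x)=\big(\psi(h),\ \gamma a,\ 2\varepsilon+\nu x-4\varepsilon\mathbf 1_{x<-X}\big),\tag{3.2}$$
and the last component exceeds $\varepsilon$ in absolute value.

Run an algorithm with $J\le|P|/4$ queries on the answers (3.2). An exceptional query of the first kind has probability at most $2J/S$, and one of the second kind at most $J/|P|$. Given $\psi$ and its random choices, the algorithm is a binary decision tree with fewer than $2^J$ queries. Each is exceptional of the third kind for at most one $X$, so this kind has probability at most $2^{J-S}$. The sum is less than $1/3$. If no query is exceptional, the true run is identical and its output fails. ∎

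## 4. New cutting-plane methods for generalized set-valued variational inequalities

In this section, we give the algorithms that complete the two gaps. Pseudomonotonicity, unlike the Minty condition, is inherited by every slice of $Q$. We use this to fix the blocks in order of decreasing weight, without ever returning to them.

Let $C$ be a convex body of dimension at most $d$, with $0\in C$ and $\operatorname{diam}C\le1$. Let $F$ be pseudomonotone on $C$ with nonempty values, and put $C_r=C\cap B(0,r)$. Call $p\in C$ *$\rho$-improvable* if there is $z_0\in C$ such that
$$\langle f,y-z\rangle>0\quad\text{for all }y\in C\cap B(p,\rho),\ f\in Fy,\ z\in C\cap B(z_0,\rho).\tag{4.1}$$

**Algorithm 4.1** Given $0<\rho\le\delta\le1$, put $\beta=\delta^2/4$ and $n=\lceil3d\log(16/\rho^3)\rceil$. Start with $r_-=0$, $r_+=1$ and $q_-=0$. While $r_+-r_->\beta$, put $r=(r_-+r_+)/2$ and perform two steps.

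*Cutting step.* Let $P_0=C$. For $j=1,\dots,n$, evaluate $f_j\in Fy_j$ at the centroid $y_j$ of $P_{j-1}\cap C_r$. If $f_j=0$, return $y_j$. Otherwise put
$$P_j=\{z\in P_{j-1}:\langle f_j,y_j-z\rangle\ge0\}.$$

*Radius step.* Let $q$ be the point of least norm in $P_n$. If $\|q\|\ge r-\beta$, set $r_-=r$ and $q_-=q$. Otherwise set $r_+=r$.

When the loop ends, return $q_-$.

**Lemma 4.1** Algorithm 4.1 uses $O(d\log(2/\rho)\log(2/\delta))$ evaluations. Its output is within $\delta$ of a point that is not $\rho$-improvable.

**Proof.** There are $\lceil\log_2(1/\beta)\rceil$ rounds at most, which gives the count. A point $y$ with $0\in Fy$ is not improvable, so assume that there is no early return. Let $M(r)$ be the set of Minty points of $F$ restricted to $C_r$. It is nonempty by Lemma 2.1. We show that, throughout the algorithm, no point of $M(r_+)$ is $\rho$-improvable.

Initially $C_{r_+}=C$. Suppose that $p\in M(1)$ satisfies (4.1), and take $y=p+s(z_0-p)$ with small $s>0$. For $f\in Fy$, (4.1) gives $\langle f,p-z_0\rangle>0$. Hence $\langle f,y-p\rangle<0$, a contradiction.

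Now consider a round with $\|q\|<r-\beta$, and suppose that $p\in M(r)$ satisfies (4.1). Put
$$\tau=\rho^2/8,\qquad Z=z_0+\rho(C-z_0),\qquad Z'=p+\tau(Z-p).$$
Then $Z\subset C\cap B(z_0,\rho)$ and $Z'\subset C\cap B(p,\tau)$. We claim that
$$\langle f,y-z'\rangle>0\quad\text{for all }y\in C_r,\ f\in Fy,\ z'\in Z'.\tag{4.2}$$

If $\|y-p\|\le\rho$, then (4.2) is a convex combination of (4.1) and $\langle f,y-p\rangle\ge0$. Otherwise put
$$s=\frac{\rho}{2\|y-p\|}<\frac12,\qquad \bar y=p+s(y-p),\qquad y'=z'+s(y-z').$$
We have
$$\|\bar y\|^2\le r^2-s(1-s)\|y-p\|^2\le r^2-\rho^2/4.$$
Since $r\le1$, this gives $\|\bar y\|\le r-\tau$. Also $\|y'-\bar y\|\le\tau$ and $\|\bar y-p\|=\rho/2$. Thus $y'\in C_r\cap B(p,\rho)$, and the first case gives $\langle f',y'-z'\rangle>0$ for $f'\in Fy'$. The vectors $y'-z'$, $y-y'$ and $y-z'$ are positive multiples of one another. So Lemma 2.1(i) gives (4.2).

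By (4.2), $Z'\subset P_n$. Since $\tau\le\beta$, the set $\frac12(q+Z')$ lies in $P_n\cap C_r$. It is a translate of $(\rho^3/16)C$, which contradicts Lemma 2.2. This proves the assertion about $M(r_+)$.

At termination take $p\in M(r_+)$. The cuts of the round that produced $q_-$ came from points of $C_{r_-}\subset C_{r_+}$, so $p$ satisfies them. Since $q_-$ has least norm subject to these cuts,
$$\|p-q_-\|^2\le\|p\|^2-\|q_-\|^2\le2(r_+-r_-+\beta)\le\delta^2.$$
The same inequalities hold if $q_-$ still has its initial value. ∎

We now return to (2.1). Order the blocks so that $\eta_1\ge\dots\ge\eta_m$, and for $0<\varepsilon\le1$ put
$$\alpha=\varepsilon/(3m),\qquad\theta=\alpha^2/32.$$
Divide $\{1,\dots,m\}$ into consecutive groups by cutting after $i$ whenever $\eta_{i+1}\le\theta\eta_i$.

**Algorithm 4.2** Process the groups $I=\{k,\dots,l\}$ in increasing order. The blocks $\bar u_{<k}$ have already been fixed. Put
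$$C=Q_k\times\dots\times Q_m,\qquad Fy=\{(\eta_iw_i)_{i\ge k}:w\in A(\bar u_{<k},y)\}.$$
Run Algorithm 4.1 with $\rho=\theta^{|I|}$ and $\delta=\alpha$. Fix $\bar u_I$ to be the corresponding blocks of its output. After the last group, return $\bar u$.

If $A$ is $g$-pseudomonotone, then each such $F$ is pseudomonotone. The next result shows that later groups cannot spoil an earlier one.

**Lemma 4.2** Let $A$ be $g$-pseudomonotone and satisfy Assumption 2.1. In the stage for $I$, let $p\in C$ be a point that is not $\rho$-improvable. Then $\operatorname{gap}_j(u,w)\le\alpha$ for all $j\in I$, all $u=(\bar u_{<k},p_I,x)\in Q$ and all $w\in Au$.

**Proof.** Suppose that $\langle w_j,p_j-v\rangle>\alpha$ for some $v\in Q_j$. Put $p'=(p_I,x)$. Obtain $z_0$ from $p'$ by replacing $p_j$ with $p_j+\frac\alpha4(v-p_j)$.

Let $y\in C\cap B(p,\rho)$ and $z\in C\cap B(z_0,\rho)$. There is $w'\in A(\bar u_{<k},z)$ with $\|w'-w\|\le\alpha/4+\rho\le\alpha/2$. Hence $\langle w'_j,p_j-v\rangle>\alpha/2$. Let $f'=(\eta_iw_i')_{i\ge k}\in Fz$, and write
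$$y-z=(p'-z_0)+(p-p')+(y-p)+(z_0-z).$$
In the inner product with $f'$, the first term contributes at least $\eta_l\alpha^2/8$. The second involves only blocks after $l$, so it contributes at least $-\theta\eta_l$. Each of the last two contributes at least $-\rho\eta_k\ge-\theta\eta_l$, because $\eta_l\ge\theta^{|I|-1}\eta_k$. Therefore
$$\langle f',y-z\rangle\ge\eta_l(\alpha^2/8-3\theta)>0.$$
By Lemma 2.1(i), (4.1) holds. This is a contradiction. ∎

**Theorem 4.1** Let $A$ be $g$-pseudomonotone and satisfy Assumption 2.1, and let $0<\varepsilon\le1$. For any known positive weights, Algorithm 4.2 uses
$$O\big(dm\log^2(2m/\varepsilon)\big)$$
exact evaluations, and $\operatorname{gap}(\bar u,w)\le\varepsilon$ for every $w\in A\bar u$.

**Proof.** By Lemma 4.1, the stage for $I$ uses $O(d|I|\log^2(2m/\varepsilon))$ evaluations. Summing over the groups gives the count.

For a group $I$, let $p$ be the point provided by Lemma 4.1. Obtain $u$ from $\bar u$ by replacing $\bar u_I$ with $p_I$. Then $\|u-\bar u\|\le\alpha$, so every $w\in A\bar u$ is within $\alpha$ of $Au$. Lemma 4.2 and (2.2) give $\operatorname{gap}_j(\bar u,w)\le3\alpha$ for $j\in I$. The total gap is at most $3m\alpha=\varepsilon$. ∎

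We finally consider $g$-monotone operators. It is well known that a continuous monotone set-valued mapping is single-valued, and the usual argument applies here. Let $u$ be an interior point and $w,w'\in Au$. Put $v=u+t\,g^{-1}(w-w')$ with small $t>0$, and choose $w_t\in Av$ tending to $w'$ as $t\to0$. Then $\langle w_t-w,w-w'\rangle\ge0$, so $w=w'$. Continuity extends this to the boundary.

The following result replaces arbitrary weights by weights of bounded ratio, at a small cost in monotonicity.

**Lemma 4.3** Let $A$ be $g$-monotone and satisfy Assumption 2.1, and let $0<\theta\le1$. There are $\tilde\eta_1,\dots,\tilde\eta_m\in[\theta^m,1]$ such that, for all $u,v\in Q$,
$$\sum_i\tilde\eta_i\langle A_iu-A_iv,u_i-v_i\rangle\ge-m\sqrt\theta\sum_i\tilde\eta_i\|u_i-v_i\|^2.$$

**Proof.** Order the weights decreasingly and define
$$\tilde\eta_1=1,\qquad\tilde\eta_{i+1}/\tilde\eta_i=\max\{\theta,\eta_{i+1}/\eta_i\}.$$
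The numbers $s_i=\frac12\log(\tilde\eta_i/\eta_i)$ are nondecreasing. Put
$$t_{ij}=\sqrt{\eta_i/\eta_j},\qquad\tilde t_{ij}=\sqrt{\tilde\eta_i/\tilde\eta_j}=e^{s_i-s_j}t_{ij},\qquad c_{ij}=e^{-|s_i-s_j|}.$$

At an interior point of differentiability, let $B_{ij}$ be the blocks of the derivative of $A$. Then $\|B_{ij}\|\le1$, and $g$-monotonicity gives
$$\sum_{i,j}t_{ij}\langle x_i,B_{ij}x_j\rangle\ge0\quad\text{for all }x.\tag{4.3}$$
The matrix $(c_{ij})$ is positive semidefinite, since $e^{-|s|}$ is a positive definite function. Write it as a sum of matrices $(b_ib_j)$, and apply (4.3) to each vector $(b_ix_i)_i$. We obtain
$$\sum_{i,j}c_{ij}t_{ij}\langle x_i,B_{ij}x_j\rangle\ge0.$$

If $s_i\le s_j$, then $\tilde t_{ij}=c_{ij}t_{ij}$. If $s_i>s_j$, then $i>j$ and one of the ratios between these indices was raised to $\theta$. In that case $0\le c_{ij}t_{ij}\le\tilde t_{ij}\le\sqrt\theta$. Consequently
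$$\sum_{i,j}\tilde t_{ij}\langle x_i,B_{ij}x_j\rangle\ge-\sqrt\theta\Big(\sum_i\|x_i\|\Big)^2\ge-m\sqrt\theta\|x\|^2.$$
Take $x_i=\sqrt{\tilde\eta_i}\,(u_i-v_i)$ and integrate along $[v,u]$. By Rademacher's theorem this proves the inequality for almost all pairs $u,v$. Continuity gives it for all pairs. ∎

**Algorithm 4.3** Put $\lambda=\varepsilon/5$ and start with the convex body
$$W_0=\{(t,y)\in\mathbb R^m\times\mathbb R^d:0\le t_i\le1,\ y_i\in t_iQ_i\text{ for all }i\}.$$
At the centroid $(t,y)$ of $W_{j-1}$, put $u_i=y_i/t_i$, and let $\hat w$ be the result of evaluating $A$ at $u$. If $\operatorname{gap}(u,\hat w)\le4\lambda$, return $u$. Otherwise let $W_j$ be the part of $W_{j-1}$ on which
$$\ell(t',y')=\sum_i\langle\hat w_i+\lambda u_i,\ t_i'u_i-y_i'\rangle\ge0.$$

This algorithm does not use the weights.

**Theorem 4.2** Let $A$ satisfy Assumption 2.1 and be $g$-monotone for some positive weights, which may be unknown. Let $0<\varepsilon\le1$, and let the evaluations have error $\xi\le(\varepsilon/10m)^{2m+2}$. Then Algorithm 4.3 returns an $\varepsilon$-solution after $O(dm\log(2m/\varepsilon))$ evaluations.

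**Proof.** Put $\theta=(\varepsilon/10m)^2$. Then $m\sqrt\theta=\lambda/2$ and $\xi\le\lambda^2\theta^m/4\le\lambda$. By (2.2), a returned point has gap at most $5\lambda=\varepsilon$.

By Brouwer's theorem, there is $u^*\in Q$ with $\operatorname{gap}(u^*,Au^*+\lambda u^*)=0$. In particular $\operatorname{gap}(u^*,Au^*)\le\lambda$. The variational inequality at $u^*$ holds in each block separately, so Lemma 4.3 gives
$$\sum_i\tilde\eta_i\langle A_iu+\lambda u_i,u_i-u_i^*\rangle\ge\tfrac\lambda2\theta^m\|u-u^*\|^2\quad\text{for all }u\in Q.\tag{4.4}$$

If $\|u-u^*\|\le\lambda$, then (2.2) gives $\operatorname{gap}(u,\hat w)\le4\lambda$, and the algorithm stops. Hence $\|u-u^*\|>\lambda$ whenever a cut is made. At the point $z^*=\big((\tilde\eta_i)_i,(\tilde\eta_iu_i^*)_i\big)$ of $W_0$, (4.4) then yields
$$\ell(z^*)\ge\tfrac\lambda2\theta^m\|u-u^*\|^2-\xi\|u-u^*\|\ge\sigma,\qquad\text{where }\sigma=\lambda^3\theta^m/4.$$

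The linear function $\ell$ vanishes at the current centroid, and $|\ell|\le2$ on $W_0$. So every cut retains the set $z^*+\frac\sigma4(W_0-z^*)$. By Lemma 2.2, there are fewer than $3(d+m)\log(4/\sigma)$ cuts. Since $m\le d$, this is $O(dm\log(2m/\varepsilon))$. ∎

The two gaps now follow by comparison. For $m=2$, accuracy $cd^{-3/2}$ and exact values, the worst case over known weights is $O(d\log^2d)$ for $g$-pseudomonotone operators and $2^{\Omega(d)}$ for $g$-Minty operators. For $m=d$, accuracy $\varepsilon=2^{-Cd^2}$ and error $(\varepsilon/10d)^{2d+2}$, it is $O(d^4)$ for $g$-monotone operators and at least $2^d-1$ for $g$-pseudomonotone operators. We do not claim that the polynomial bounds are optimal. The pseudomonotone case with exact values and unknown weights is not settled here.

## References

[1] C. Shi, New approximate schemes for generalized general set-valued mixed quasi variational inequalities.

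[2] J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica, 33 (1965), 520-534.

[3] I. V. Konnov, Relatively monotone variational inequalities over product sets, Oper. Res. Lett., 28 (2001), 21-26.

[4] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res., 35 (2010), 52-78.

[5] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[6] A. Soleymani, G. Farina and P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

[7] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity, 5 (1989), 379-416.

[8] Y. Babichenko, Query complexity of approximate Nash equilibria, J. ACM, 63(4) (2016), Art. 36.

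[9] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[10] G. Kornowski and O. Shamir, On the complexity of finding small subgradients in nonsmooth optimization, arXiv:2209.10346.

[11] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica, 7 (1987), 49-65.

[12] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Programming, 74 (1996), 79-120.

[13] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann., 142 (1961), 305-310.

[14] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math., 10 (1960), 1257-1261.
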